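\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{First Passage Time as a Certificate: Random Resetting\\ Verifies First-Order Methods at Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
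First-order methods for linear and conic programmes, such as the primal-dual hybrid gradient method (PDHG), stop when their residuals are small. Small residuals do not bound the error in the solution or in the optimal value, and do not show that a solution exists. We prove that random resetting supplies all three guarantees, with no factorisation, no known condition number and no prior bound on the solution. The method is reset to a random point near its answer, and each time it comes halfway back its displacement is doubled. In dimension $d$, observing $O(\log(d/\alpha))$ returns certifies that an exact solution exists and locates the whole solution set. The probability of a false certificate is at most $\alpha$ on every instance, including infeasible ones, and the same holds for every non-expansive iteration. For programmes with a non-empty bounded primal-dual solution set, the optimal value is certified at a cost that does not depend on the accuracy. For a unique solution with error-bound constant $\kappa$, the distance is certified in $O(\kappa\log(\kappa d/\alpha))$ further matrix-vector products, without knowledge of $\kappa$. In high dimension this is optimal: every randomised method needs $\Omega(\kappa\log(d/\alpha))$ products to certify even feasibility, and every deterministic method needs $\Omega(d)$.
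\end{abstract}

\section{Introduction}

PDLP \citep{applegate2021} and related solvers handle linear programmes that are too large to factorise. They stop when the primal residual, the dual residual and the gap are small. This is a statement about backward error. To turn it into a statement about the programme actually posed, one needs an error-bound constant or a bound on the size of an optimal primal-dual pair. The convergence theory is written in terms of such quantities \citep{applegate2023,lu2024}, but in general the solver knows neither. The difference matters in practice: \citet{koubaa2026} report runs that meet a tolerance of $10^{-4}$ on a plateau, with an objective value ten per cent from the optimum.

Those authors study random resetting as a way to shorten the first passage time of the method to its target. We show that first passage under resetting can also prove that the answer is right. The proof costs a logarithmic number of short runs, whereas a deterministic one needs a number of matrix-vector products proportional to the dimension. We establish four results.
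\begin{enumerate}
\item \emph{A certificate from return times.} For any non-expansive map on $\R^d$, $O(\log(d/\alpha))$ returns to a ball of radius $R$ certify, with error probability $\alpha$, that fixed points exist and that all of them lie within $O(R\sqrt d/\alpha)$ of the centre. As many again confine them to within $2R$ along any chosen direction (Theorem~\ref{thm:sound}).
\item \emph{A certificate or a plateau.} Within $O(\lceil R/\delta\rceil\log(d/\alpha))$ iterations the test either accepts, or finds a point outside the ball whose residual exceeds that of the centre by at most $\delta$ (Theorem~\ref{thm:return}).
\item \emph{Self-certifying solvers.} Two rules, which need no estimate of any condition number, stop PDHG with a guaranteed optimal value (Theorem~\ref{thm:value}) or a guaranteed distance to the solution (Theorem~\ref{thm:distance}). They apply equally to semidefinite and other conic programmes.
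\item \emph{Matching lower bounds.} In high dimension, the cost of the distance certificate is optimal in the condition number, the dimension and the error probability at once, among all methods that use matrix-vector products. Randomisation cannot be avoided (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{A motivating example: a plateau with a distant wall}

We adapt the plateau and wall of \citet{koubaa2026}. To a well-conditioned programme, the block, append a free variable $w$ with cost $-\delta$ and a constraint $w\le W$. Solve the block exactly, and set $w$ and its multiplier to zero. All residuals are now at most $\delta$, yet the error in the objective is $\delta W$, which is arbitrary. An orthogonal change of the free variables hides the plateau from coordinate-wise inspection.

Now displace the point by a random vector of length $2R$ and resume the iteration. The displacement in the block decays, while the displacement along the plateau persists. The latter is only of order $R/\sqrt d$, so the method appears to return. If, however, we double the displacement whenever its length has fallen to $R$, the plateau component doubles at every reset. After about $\log_2\sqrt d$ resets the method no longer comes back. We show below that this mechanism needs neither linearity nor decoupling.

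\section{Related work}

Rigorous bounds for approximate solutions of linear and semidefinite programmes are due to \citet{neumaier2004}, \citet{jansson2004} and \citet{jansson2007}. They use prior bounds on the variables or the multipliers, or else verified solutions of linear systems. The accuracy certificates of \citet{nemirovski2010} are relative to a bounded set known to contain the solution; see \citet{gladin2026} for recent work on accuracy certificates. For totally unimodular programmes the missing constants can be bounded in advance \citep{hinder2023}, and \citet{cole2023} guess a condition number and check the outcome with a dual certificate when all variables are bounded. We use no information of this kind. Renegar's theory \citep{renegar1994} explains which programmes are stable enough for verification to be possible.

The closest earlier work concerns linear maps. \citet{dixon1983} and \citet{kuczynski1992} obtain probabilistic bounds on extreme eigenvalues from a random starting vector, and \citet{avron2019} estimate the least singular value by watching an iterative solver recover a random solution. For a linear map our test is a power method, and its probabilistic step is Dixon's. For a projected iteration there are no eigenvectors, and we replace them by a telescoping inequality (Lemma~\ref{lem:probe}). The device of halving an error and rescaling it is familiar from the proof of the open mapping theorem and from iterative refinement \citep{gleixner2016}.

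Lower bounds for matrix-vector methods have been derived from random matrices by \citet{simchowitz2018}, who also track the overlap of the queries with a planted vector, and by \citet{braverman2020}. We plant a kernel vector, and a determinant bound gives the dependence on the error probability. Restarts in the sense of \citet{luby1993} and \citet{evans2011}, which \citet{koubaa2026} bring to linear programming, serve to reduce a running time. To our knowledge, the use of resetting to verify a nonlinear iteration is new, as is the tight bound on the cost of verification.

\section{Setting}
\label{sec:setting}

Let $X$ be a non-empty closed convex set and $Y$ a closed convex cone. We consider
\begin{equation}
\min_{x\in X}\max_{y\in Y}\ L(x,y):=c^\top x-y^\top Kx+q^\top y .
\label{eq:saddle}
\end{equation}
A linear programme has a box for $X$ and sign constraints for $Y$. Write $z=(x,y)\in\R^d$, $Z^\star$ for the set of saddle points, which may be empty, and $f^\star$ for the optimal value. We run PDHG \citep{chambolle2011} with fixed steps satisfying $\tau\sigma\|K\|_2^2\le1/4$. After rescaling, $\tau=\sigma=1$ and $\|K\|_2\le1/2$, and one step $z^+=\Psi(z)$ is
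\[
x^+=\proj_X\bigl(x-c+K^\top y\bigr),\qquad
y^+=\proj_Y\bigl(y+q-K(2x^+-x)\bigr).
\]
Put
\[
P:=\begin{pmatrix}I&K^\top\\K&I\end{pmatrix},\qquad
\ip{z}{z'}:=z^\top Pz',\qquad \|z\|:=\ip zz^{1/2}.
\]
Then $\tfrac12I\preceq P\preceq\tfrac32I$. In terms of normal cones, the vector $r=(r_x,r_y):=P(z-z^+)$ satisfies
\begin{equation}
r_x\in c-K^\top y^++N_X(x^+),\qquad r_y\in Kx^+-q+N_Y(y^+).
\label{eq:inclusion}
\end{equation}
Hence $\Psi$ is firmly non-expansive in $\|\cdot\|$, and its fixed points are the saddle points \citep{he2012}. We call $\rho(z):=\|z-\Psi(z)\|$ the \emph{residual}. A step or a norm costs $O(1)$ \emph{products}, meaning multiplications of a vector by $K$ or $K^\top$. The permitted probability of error is $\alpha\in(0,1/3]$.

\section{Doubling resets: an exact analysis}
\label{sec:exact}

\subsection{Standing assumptions}

This section uses only the following properties.

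\begin{assumption}[Base method]\label{ass:base}
The map $\Psi:\R^d\to\R^d$ is non-expansive for an inner product $z^\top Pz'$ with $\tfrac12I\preceq P\preceq\tfrac32I$. Each iterate of a run, after the first, is the image under $\Psi$ of an earlier iterate of that run or a convex combination of its earlier iterates.
\end{assumption}

We write $Z^\star$ for the set of fixed points and assume nothing about it. The class of base methods is that of \citet[Theorem~1(i)]{koubaa2026}. It contains PDHG with any rule for restarting to the average. It also contains the Halpern iteration
\begin{equation}
z^{k+1}=\tfrac1{k+2}\,z^0+\tfrac{k+1}{k+2}\,\Psi(z^k).
\label{eq:halpern}
\end{equation}
The next lemma is classical in substance; compare \citet{kohlberg1981}. It and the other results of this section are proved in Appendix~\ref{app:exact}.

\begin{lemma}[Monotone quantities]\label{lem:mono}
Let $w$ be an iterate of a run started at $v$.
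\begin{enumerate}
\item[(i)] $\|w-z^\star\|\le\|v-z^\star\|$ for every $z^\star\in Z^\star$.
\item[(ii)] If $Z^\star$ is empty or unbounded, there is a unit vector $u$, the \emph{escape direction}, with $\ip u{\Psi(z)-z}\ge0$ for all $z$. Consequently $\ip uw\ge\ip uv$.
\end{enumerate}
\end{lemma}

\subsection{The probe inequality}

Fix a centre $\hat z$, typically the output of a solver, and a radius $R>0$. A \emph{probe} repeatedly waits for the first passage into the ball of radius $R$ about $\hat z$ and then resets outwards.

\begin{algorithm}[H]
\caption{The probe in the unit direction $b$}
\label{alg:probe}
\begin{algorithmic}[1]
\Require centre $\hat z$; radius $R$; number of returns $J$; budget $N$
\State $v\gets\hat z+2Rb$
\For{$j=1,\dots,J$}
\State run the base method from $v$ until an iterate $w$ has $\|w-\hat z\|\le R$
\State \textbf{if} $N$ evaluations of $\Psi$ do not suffice \textbf{then} \Return failure and the last iterate
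\State $v\gets\hat z+2(w-\hat z)$ \Comment{doubling reset}
\EndFor
\State \Return success
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Probe inequality]\label{lem:probe}
If the probe in the direction $b$ succeeds, then
\begin{equation}
\ip b{z^\star-\hat z}\le\tfrac32R+2^{-J}\|z^\star-\hat z\|
\qquad\text{for every }z^\star\in Z^\star,
\label{eq:probe}
\end{equation}
and $\ip bu\le2^{-J}$ for every escape direction $u$.
\end{lemma}

Each return confines $Z^\star$ to a half-space whose normal is chosen by the instance. Because of the doubling, the sum of these normals with weights $2^{-j}$ telescopes to the direction that we chose, up to an exponentially small remainder.

\subsection{The certificate}

Inequality~\eqref{eq:probe} still contains the unknown distance $\|z^\star-\hat z\|$. One random direction removes it. Once $\hat z$ is fixed, draw $g$ uniformly from the Euclidean unit sphere and put
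\begin{equation}
a:=\frac g{\|g\|},\qquad s:=\frac\alpha{\sqrt{3d}},\qquad J:=\Bigl\lceil\log_2\frac4s\Bigr\rceil .
\label{eq:param}
\end{equation}
The \emph{return test accepts at radius $R$} if the probes in the directions $a$ and $-a$ both succeed. For $d=10^9$ and $\alpha=10^{-6}$ one has $J=38$.

\begin{theorem}[Return test]\label{thm:sound}
Let Assumption~\ref{ass:base} hold. With probability at least $1-\alpha$ over $a$, the following holds simultaneously for all radii, budgets and base methods. If the test accepts at radius $R$, then
\begin{enumerate}
\item[(i)] $\Psi$ has a fixed point;
\item[(ii)] every fixed point satisfies $\|z^\star-\hat z\|\le2R/s$;
\item[(iii)] for every unit vector $b$ whose probe at radius $R$ succeeds, every fixed point satisfies $\ip b{z^\star-\hat z}\le2R$.
\end{enumerate}
\end{theorem}

The probability refers only to $a$; the instance is arbitrary. The bound in (iii) involves neither $d$ nor $\alpha$. Since the statement is simultaneous, one may search over $R$ and $N$ with no loss of confidence.

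\begin{remark}[Rounding errors]
Suppose that each returned point is only within $e\le R$ of one that obeys Lemma~\ref{lem:mono}. The proof of Lemma~\ref{lem:probe} then gives the same inequalities with $\tfrac32R+3e$ in place of $\tfrac32R$ and $2^{-J}+e/R$ in place of $2^{-J}$. The doubling therefore does not amplify errors in the certificate.
\end{remark}

\subsection{The return time}

\begin{theorem}[A certificate or a plateau]\label{thm:return}
Let the base method be~\eqref{eq:halpern}.
\begin{enumerate}
\item[(i)] The return test makes at most $2JN$ evaluations of $\Psi$. If it does not accept, it produces a point $z$ with
\[
\|z-\hat z\|>R\qquad\text{and}\qquad\rho(z)\le\rho(\hat z)+4R/N .
\]
\item[(ii)] Suppose that $Z^\star\ne\emptyset$ and that, for some $\delta>0$,
\begin{equation}
\rho(z)\le\delta\quad\Longrightarrow\quad\|z-\hat z\|\le R .
\label{eq:wellposed}
\end{equation}
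Then every probe with $N\ge6R/\delta$ succeeds.
\item[(iii)] If $Z^\star$ is non-empty and bounded, then~\eqref{eq:wellposed} holds for some $R$ and $\delta>0$.
\end{enumerate}
\end{theorem}

A failure is thus informative: it shows that a residual of the present size does not determine the answer to within $R$. Theorems~\ref{thm:sound} and~\ref{thm:return} together say that the test recognises exactly the instances whose solution set is non-empty and bounded.

\section{Self-certifying stopping rules}
\label{sec:rules}

We return to PDHG for~\eqref{eq:saddle}. The proofs for this section are in Appendix~\ref{app:rules}.

\subsection{The optimal value}

The error in the optimal value is governed by two linear functionals of $z^\star$, so Theorem~\ref{thm:sound}(iii) applies. To \emph{probe a functional} $\ell\ne0$ is to run the probe in the direction of $\tilde\ell:=\sum_{i<J}(I-P)^i\ell$, which approximates $P^{-1}\ell$ at a cost of $O(J)$ products. The functional $\ell=0$ needs no probe.

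\begin{corollary}[Enclosure of the optimal value]\label{cor:value}
Let $z$ be any point, with $z^+$ and $r$ as in~\eqref{eq:inclusion}. On the event of Theorem~\ref{thm:sound}, if the test accepts at radius $R$ and the probes of $(-r_x,0)$ and $(0,-r_y)$ succeed, then
\begin{equation}
r_x^\top(\hat x-x^+)-5R\|r_x\|_2
\;\le\;f^\star-L(z^+)\;\le\;
r_y^\top(y^+-\hat y)+5R\|r_y\|_2 .
\label{eq:interval}
\end{equation}
The resulting interval for $f^\star$ has length at most $\rho(z)\bigl(\|z^+-\hat z\|+9R\bigr)$.
\end{corollary}

Up to a constant, this is the bound one would have if a solution were known in advance to lie within $R$ of $\hat z$. Algorithm~\ref{alg:value} searches for $R$ and $N$. It accompanies a \emph{main solver}, which is any deterministic base method. Let $T(\eta)$ be the number of evaluations after which the main solver has evaluated $\Psi$ at a point of residual at most $\eta$.

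\begin{algorithm}[H]
\caption{Certified optimal value}
\label{alg:value}
\begin{algorithmic}[1]
\Require starting point $z^0$ with $\rho_0:=\rho(z^0)>0$; tolerance $\varepsilon$; error probability $\alpha$
\State $\hat z\gets z^0$; draw $a$ and set $J$ by~\eqref{eq:param}
\For{$i=1,2,\dots$}
\State advance the main solver to $i2^iJ$ evaluations; let $z$ be its evaluated point of least residual
\For{$R=2\rho_0,4\rho_0,\dots,2^i\rho_0$}
\State run the four probes of Corollary~\ref{cor:value}, using~\eqref{eq:halpern} with $N=2^i$
\State \textbf{if} all succeed and the interval has length at most $\varepsilon$ \textbf{then} \Return the interval
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Certified optimal value]\label{thm:value}
On every instance of~\eqref{eq:saddle}, with probability at least $1-\alpha$, if Algorithm~\ref{alg:value} stops then a saddle point exists and the interval contains $f^\star$. The algorithm stops whenever $Z^\star$ is non-empty and bounded. In that case, let $0<\delta\le\rho_0$ and $\bar R$ be such that all points of residual at most $\delta$ lie within $\bar R$ of $z^0$, and put $\cC:=\bar R/\delta$. The number of products is
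\[
O\Bigl(T\bigl(\varepsilon/(20\bar R)\bigr)+\cC\log(2\cC)\log(d/\alpha)\Bigr).
\]
\end{theorem}

The first term is the cost of solving, which is $O(1+\bar R^2/\varepsilon)$ for~\eqref{eq:halpern}. The second is the cost of the certificate, and it does not depend on $\varepsilon$. Neither uniqueness, strict complementarity nor an error bound is assumed.

\begin{remark}[Unbounded solution sets]
Suppose that $Z^\star$ contains a ray with direction $u$. If the programme with data $(c-r_x,q+r_y)$ has a saddle point, monotonicity gives $r^\top u\le0$. Arbitrarily small perturbations therefore destroy solvability, and no test that tolerates errors in the data can certify it.

A lower bound on $f^\star$ is still available when only the primal optimal set is non-empty and bounded, as for the PageRank programmes of \citet{koubaa2026}. Fix a level $\theta$ and apply the test, with $P=I$, to a projected gradient step on $X$ for
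\[
\|\proj_Y(q-Kx)\|_2^2+\bigl((c^\top x-\theta)^+\bigr)^2 .
\]
This function has bounded level sets in $X$, since a recession direction would also be one of the optimal set, so Theorem~\ref{thm:return} applies. Every feasible $x$ with $c^\top x\le\theta$ is a fixed point. A successful probe in the direction $-r_x$ then certifies $f^\star\ge\min\{\theta,\ L(z^+)+r_x^\top(\hat x-x^+)-2R\|r_x\|_2\}$.
\end{remark}

\subsection{The distance to the solution}

Run~\eqref{eq:halpern} from $z^0$ and restart it whenever the residual has halved, in the manner of \citet{lu2024}. For $i=1,2,\dots$, let $s_i$ and $J_i$ be given by~\eqref{eq:param} with $\alpha/2^i$ in place of $\alpha$, and put $R_i:=\varepsilon s_i/2$. In stage $i$, advance this run until its residual is at most $R_i/2^{i+1}$. Then apply the return test about the current point, with a fresh direction, base method~\eqref{eq:halpern}, radius $R_i$ and budget $10\cdot2^i$. If it accepts, stop and return that point.

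\begin{theorem}[Certified distance]\label{thm:distance}
On every instance of~\eqref{eq:saddle}, with probability at least $1-\alpha$, if this rule stops then a saddle point exists and all saddle points lie within $\varepsilon$ of the point returned. Suppose further that $Z^\star=\{z^\star\}$ and that, for some $\kappa\ge1$,
\begin{equation}
\|z-z^\star\|\le\kappa\,\rho(z)
\label{eq:sharp}
\end{equation}
whenever $\|z-z^\star\|\le\max\{\|z^0-z^\star\|,\varepsilon\}$. Then the rule stops after
\[
O\bigl(\kappa\log(2+\rho(z^0)/\varepsilon)+\kappa\log(\kappa d/\alpha)\bigr)
\]
products.
\end{theorem}

Every linear programme with a unique primal-dual solution satisfies~\eqref{eq:sharp} on bounded sets for some $\kappa$, because $\Psi$ is then piecewise affine \citep{robinson1981}. The first term is the usual rate of restarted PDHG. The rule attains it, and knows when to stop, without being told $\kappa$.

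\section{Lower bounds}
\label{sec:lower}

A \emph{matrix-vector method} knows $c$, $q$, $X$ and $Y$, knows that $\|K\|_2\le1/2$, and learns about $K$ only through adaptively chosen products. Its other computations are free. Call it \emph{$\alpha$-sound} if it declares each infeasible linear programme feasible with probability at most $\alpha$. Both rules of Section~\ref{sec:rules} are $\alpha$-sound if stopping is read as such a declaration. Let $\mathcal L(\kappa,d)$ be the class of linear programmes of primal-dual dimension at most $d$ that have a unique saddle point, of norm at most one, and satisfy~\eqref{eq:sharp} at every point.

\begin{theorem}[The cost of verification]\label{thm:lower}
There are absolute constants $c_0,\kappa_0>0$ such that the following hold for $\kappa_0\le\kappa\le d^{1/16}$.
\begin{enumerate}
\item[(i)] If a sound deterministic method declares every programme in $\mathcal L(\kappa,d)$ feasible within $k$ products, then $k\ge d/13$.
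\item[(ii)] If an $\alpha$-sound randomised method declares every programme in $\mathcal L(\kappa,d)$ feasible within $k$ products with probability at least $2/3$, then
\[
k\ge c_0\min\bigl\{\kappa\log(d/\alpha),\ d^{1/16}\bigr\}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:distance}, with $z^0=0$ and $\varepsilon=1$, matches (ii). The randomised cost of verification is therefore $\Theta(\kappa\log(d/\alpha))$ whenever this quantity is at most $d^{1/16}$. For fixed $\kappa$ and $\alpha$, the deterministic cost is exponentially larger.

The proof (Appendix~\ref{app:lower}) hides a kernel vector in a nearly square Gaussian matrix. Its overlaps with the queries are controlled by a quadratic form whose determinant grows by a factor $1+O(1/\kappa)$ per product.

The factor $\sqrt d$ in Theorem~\ref{thm:sound}(ii) is also necessary, up to a logarithm. The argument is the standard one for the radius of a convex body given by an oracle \citep{brieden2001}.

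\begin{proposition}[The radius]\label{prop:radius}
Let $P=I$, and let a test make at most $k$ evaluations of $\Psi$. Suppose that it accepts the projection onto the ball of radius $R/2$ about the origin with probability at least $2/3$. Suppose also that it accepts each non-expansive map having a fixed point of norm $D$ with probability at most $1/3$. Then $D\ge R\sqrt{d/(8\ln(3k))}$.
\end{proposition}

\section{Conclusion}

A first-order method that keeps returning after doubling resets has, with high probability, located the exact solution set, and one that fails to return has found a plateau. This converts residuals into guarantees on solvability, the optimal value and the distance to the solution. For well-conditioned programmes in high dimension, no matrix-vector method does so at a lower order of cost.

The guarantees are probabilistic, and the step sizes must be held fixed during the test. We have not run experiments, so the overhead on benchmark instances remains to be measured. We also do not know whether the factor $\log(2\cC)$ in Theorem~\ref{thm:value}, which pays for the search over $R$, can be removed.

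\begin{thebibliography}{99}\small
\bibitem[Applegate et~al.(2021)]{applegate2021} D.~Applegate, M.~D\'iaz, O.~Hinder, H.~Lu, M.~Lubin, B.~O'Donoghue and W.~Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. \emph{NeurIPS}, 2021.
\bibitem[Applegate et~al.(2023)]{applegate2023} D.~Applegate, O.~Hinder, H.~Lu and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.}, 201, 2023.
\bibitem[Avron et~al.(2019)]{avron2019} H.~Avron, A.~Druinsky and S.~Toledo. Spectral condition-number estimation of large sparse matrices. \emph{Numer. Linear Algebra Appl.}, 26, 2019.
\bibitem[Ball(1997)]{ball1997} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem[Bj\"orck(1967)]{bjorck1967} \AA.~Bj\"orck. Iterative refinement of linear least squares solutions I. \emph{BIT}, 7, 1967.
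\bibitem[Braverman et~al.(2020)]{braverman2020} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem[Brieden et~al.(2001)]{brieden2001} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48, 2001.
\bibitem[Chambolle and Pock(2011)]{chambolle2011} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40, 2011.
\bibitem[Cole et~al.(2023)]{cole2023} R.~Cole, C.~Hertrich, Y.~Tao and L.~A. V\'egh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959, 2023.
\bibitem[Davidson and Szarek(2001)]{davidson2001} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
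\bibitem[Diakonikolas(2020)]{diakonikolas2020} J.~Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. \emph{COLT}, 2020.
\bibitem[Evans and Majumdar(2011)]{evans2011} M.~R. Evans and S.~N. Majumdar. Diffusion with stochastic resetting. \emph{Phys. Rev. Lett.}, 106, 2011.
\bibitem[Gladin(2026)]{gladin2026} E.~Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.
\bibitem[Gleixner et~al.(2016)]{gleixner2016} A.~M. Gleixner, D.~E. Steffy and K.~Wolter. Iterative refinement for linear programming. \emph{INFORMS J. Comput.}, 28, 2016.
\bibitem[He and Yuan(2012)]{he2012} B.~He and X.~Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. \emph{SIAM J. Imaging Sci.}, 5, 2012.
\bibitem[Hinder(2023)]{hinder2023} O.~Hinder. Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. arXiv:2309.03988, 2023.
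\bibitem[Jansson(2004)]{jansson2004} C.~Jansson. Rigorous lower and upper bounds in linear programming. \emph{SIAM J. Optim.}, 14, 2004.
\bibitem[Jansson et~al.(2007)]{jansson2007} C.~Jansson, D.~Chaykin and C.~Keil. Rigorous error bounds for the optimal value in semidefinite programming. \emph{SIAM J. Numer. Anal.}, 46, 2007.
\bibitem[Kohlberg and Neyman(1981)]{kohlberg1981} E.~Kohlberg and A.~Neyman. Asymptotic behavior of nonexpansive mappings in normed linear spaces. \emph{Israel J. Math.}, 38, 1981.
\bibitem[Koubaa and Mare\v{c}ek(2026)]{koubaa2026} Y.~Koubaa and J.~Mare\v{c}ek. First passage time in geometric resetting of first-order methods in linear programming. arXiv:2611.41028, 2026.
\bibitem[Kuczy\'nski and Wo\'zniakowski(1992)]{kuczynski1992} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.
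\bibitem[Lieder(2021)]{lieder2021} F.~Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.}, 15, 2021.
\bibitem[Lu and Yang(2024)]{lu2024} H.~Lu and J.~Yang. Restarted Halpern PDHG for linear programming. arXiv:2407.16144, 2024.
\bibitem[Luby et~al.(1993)]{luby1993} M.~Luby, A.~Sinclair and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Inform. Process. Lett.}, 47, 1993.
\bibitem[Nemirovski et~al.(2010)]{nemirovski2010} A.~Nemirovski, S.~Onn and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.
\bibitem[Neumaier and Shcherbina(2004)]{neumaier2004} A.~Neumaier and O.~Shcherbina. Safe bounds in linear and mixed-integer linear programming. \emph{Math. Program.}, 99, 2004.
\bibitem[Renegar(1994)]{renegar1994} J.~Renegar. Some perturbation theory for linear programming. \emph{Math. Program.}, 65, 1994.
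\bibitem[Robinson(1981)]{robinson1981} S.~M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Program. Study}, 14, 1981.
\bibitem[Simchowitz et~al.(2018)]{simchowitz2018} M.~Simchowitz, A.~El~Alaoui and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:exact}}
\label{app:exact}

\subsection{Proof of Lemma~\ref{lem:mono}}

A ball about a fixed point is convex and invariant under $\Psi$, which gives (i).

For (ii) we use the following observation. Suppose that $\|z_i\|\to\infty$ and that, for every $z$,
\begin{equation}
\|\Psi(z)-z_i\|\le\|z-z_i\|+o(1)\qquad(i\to\infty).
\label{eq:far}
\end{equation}
Pass to a subsequence with $z_i/\|z_i\|\to u$. Then $\|z-z_i\|-\|z_i\|\to-\ip uz$ for every $z$, so~\eqref{eq:far} gives $\ip u{\Psi(z)}\ge\ip uz$.

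If $Z^\star$ is unbounded, take the $z_i$ in $Z^\star$. If it is empty, let $\pi_i$ be the projection, in $\|\cdot\|$, onto the ball of radius $i$ about the origin. Brouwer's theorem gives a fixed point $z_i$ of $\pi_i\circ\Psi$. It has norm $i$, since an interior one would be fixed by $\Psi$. For $i\ge\|\Psi(z)\|$ we have
\[
\|\Psi(z)-z_i\|=\|\pi_i\Psi(z)-\pi_i\Psi(z_i)\|\le\|z-z_i\|,
\]
so~\eqref{eq:far} holds. Finally, the half-space $\{z:\ip uz\ge\ip uv\}$ is convex and invariant under $\Psi$, so it contains $w$. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

Translate so that $\hat z=0$. Let $v_0=2Rb,v_1,\dots,v_J$ be the successive values of $v$. They have norm at most $2R$, and the run started at $v_j$ reaches $v_{j+1}/2$. Squaring Lemma~\ref{lem:mono}(i) gives
\[
2\ip{v_j-\tfrac12v_{j+1}}{z^\star}\le\|v_j\|^2-\tfrac14\|v_{j+1}\|^2 .
\]
Multiply by $2^{-j}$ and sum over $0\le j<J$:
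\[
2\ip{v_0-2^{-J}v_J}{z^\star}
\le\|v_0\|^2+\sum_{j=1}^{J-1}2^{-j-1}\|v_j\|^2\le6R^2 .
\]
Division by $4R$ gives~\eqref{eq:probe}. For an escape direction, $\ip u{v_{j+1}}\ge2\ip u{v_j}$, so $2R\ge\ip u{v_J}\ge2^J\cdot2R\ip ub$. \qed

\subsection{Proof of Theorem~\ref{thm:sound}}

We choose a unit vector $u$ that depends only on $\Psi$ and $\hat z$. If $Z^\star$ is empty or unbounded, let $u$ be an escape direction. Otherwise $Z^\star$ is compact, and we let $\hat z+Du$ be a point of $Z^\star$ at the largest distance $D$ from $\hat z$.

A coordinate of $g$ satisfies $\Prob[|g_1|<t]\le t\sqrt d$. Indeed, for $d\ge3$ its density is at most $\sqrt{d/(2\pi)}$, and the cases $d\le2$ are direct. Since $\|Pu\|_2\ge\sqrt{1/2}$ and $\|g\|\le\sqrt{3/2}$,
\[
\Prob\bigl[|\ip au|<s\bigr]\le\Prob\bigl[|g_1|<\sqrt3\,s\bigr]\le\alpha .
\]
Assume that $|\ip au|\ge s$ and that the test accepts at radius $R$. If $u$ were an escape direction, Lemma~\ref{lem:probe} applied to $\pm a$ would give $|\ip au|\le2^{-J}\le s/4$, a contradiction. Thus $Z^\star$ is non-empty and bounded, which proves (i).

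Inequality~\eqref{eq:probe} for $\pm a$ and the point $\hat z+Du$ gives $sD\le\tfrac32R+\tfrac s4D$, which is (ii). Substituting $D\le2R/s$ into~\eqref{eq:probe} for $b$ gives $\ip b{z^\star-\hat z}\le\tfrac32R+\tfrac12R$, which is (iii). \qed

\subsection{Proof of Theorem~\ref{thm:return}}

We need the rate of the Halpern iteration \citep{lieder2021} in a form that does not presuppose a fixed point. The potential in the proof is that of \citet{diakonikolas2020}.

\begin{lemma}\label{lem:halpern}
For every point $z'$ and every $k\ge1$, the iteration~\eqref{eq:halpern} satisfies $\rho(z^k)\le\rho(z')+2\|z^0-z'\|/k$.
\end{lemma}

\begin{proof}
Put $F_k:=z^k-\Psi(z^k)$. Non-expansiveness gives $\ip{F_{k+1}-F_k}{z^{k+1}-z^k}\ge\tfrac12\|F_{k+1}-F_k\|^2$, and~\eqref{eq:halpern} gives
\[
z^{k+1}-z^k=\tfrac1{k+1}(z^0-z^{k+1})-F_k=\tfrac1{k+2}(z^0-z^k)-\tfrac{k+1}{k+2}F_k .
\]
Pair $F_{k+1}$ with the first expression and $F_k$ with the second. It follows that
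\[
\tfrac{k(k+1)}2\|F_k\|^2+(k+1)\ip{F_k}{z^k-z^0}
\]
is non-increasing in $k$, and hence at most zero.

Write $\Delta:=\|z^0-z'\|$ and $\rho':=\rho(z')$. By induction, $\|z^k-z'\|\le\Delta+k\rho'/2$. Since $I-\Psi$ is monotone,
\[
\tfrac k2\|F_k\|^2\le\ip{F_k}{z^0-z'}+\ip{F_k}{z'-z^k}
\le\Delta\|F_k\|+\rho'(\Delta+k\rho'/2).
\]
Thus $\tfrac k2(\|F_k\|^2-\rho'^2)\le\Delta(\|F_k\|+\rho')$, which gives the claim.
\end{proof}

For (i), apply the lemma with $z'=\hat z$ to the run that failed; it started within $2R$ of $\hat z$.

For (ii), take $z'\in Z^\star$. It lies within $R$ of $\hat z$, and so within $3R$ of the start of each run. The $N$-th iterate has residual at most $6R/N\le\delta$, and by~\eqref{eq:wellposed} it lies in the ball.

If (iii) were false, there would be points with $\rho(z_i)\to0$ and $\|z_i\|\to\infty$. They satisfy~\eqref{eq:far}, so some unit vector $u$ has $\ip u{\Psi(z)-z}\ge0$ for all $z$. Take $z=z^\star+tu$ with $z^\star\in Z^\star$ and $t>0$. Then $\ip u{\Psi(z)-z^\star}\ge t$ and $\|\Psi(z)-z^\star\|\le t$, which forces $\Psi(z)=z$. Hence $Z^\star$ is unbounded, a contradiction. \qed

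\section{Proofs for Section~\ref{sec:rules}}
\label{app:rules}

\paragraph{Proof of Corollary~\ref{cor:value}.}
By Theorem~\ref{thm:sound} there is a saddle point $z^\star$, and $2^{-J}\|z^\star-\hat z\|\le R/2$. For a probed functional we have $\ell=P\tilde\ell+(I-P)^J\ell$ and $\|(I-P)^J\|_2\le2^{-J}\le1/4$. Hence $\|\tilde\ell\|\le\sqrt2\,\|P\tilde\ell\|_2\le\tfrac54\sqrt2\,\|\ell\|_2$, and Theorem~\ref{thm:sound}(iii) gives
\begin{equation}
\ell^\top(z^\star-\hat z)\le2R\|\tilde\ell\|+2^{-J}\sqrt2\,\|\ell\|_2\|z^\star-\hat z\|\le5R\|\ell\|_2 .
\label{eq:functional}
\end{equation}
By the saddle-point property and~\eqref{eq:inclusion},
\[
L(z^+)+r_x^\top(x^\star-x^+)\le L(x^\star,y^+)\le f^\star\le L(x^+,y^\star)\le L(z^+)+r_y^\top(y^+-y^\star).
\]
Applying~\eqref{eq:functional} to the two functionals gives~\eqref{eq:interval}. The length of the interval is $\ip{z-z^+}{z^+-\hat z}+5R(\|r_x\|_2+\|r_y\|_2)$, and $\|r_x\|_2+\|r_y\|_2\le\sqrt3\,\rho(z)$. \qed

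\paragraph{Proof of Theorem~\ref{thm:value}.}
All tests use the same centre and the same $a$, so the first claim follows from Theorem~\ref{thm:sound} and Corollary~\ref{cor:value}. If $Z^\star$ is non-empty and bounded, a pair $(\bar R,\delta)$ exists by Theorem~\ref{thm:return}(iii). Firm non-expansiveness gives $\rho_0\le\|z^0-z^\star\|$, so $\rho_0\le\bar R\le\cC\rho_0$.

Consider a stage with $2^i\ge12\cC$ and $i2^iJ\ge T(\varepsilon/(20\bar R))$. One of its radii lies in $[\bar R,2\bar R]$, and at that radius all probes succeed by Theorem~\ref{thm:return}(ii). Lemma~\ref{lem:mono}(i) gives $\|z^+-z^0\|\le2\bar R$. The interval therefore has length at most $20\bar R\,\rho(z)\le\varepsilon$, and the algorithm stops.

Stage $i$ costs $O(i2^iJ)$ products, and $i2^iJ$ grows by a factor between $2$ and $4$ from one stage to the next. Summing up to the first stage that meets both conditions gives the bound. \qed

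\paragraph{Proof of Theorem~\ref{thm:distance}.}
The centres do not depend on the random directions, and $2R_i/s_i=\varepsilon$. The first claim follows from Theorem~\ref{thm:sound} and $\sum_i\alpha/2^i=\alpha$.

Assume~\eqref{eq:sharp}. The main run stays within $\|z^0-z^\star\|$ of $z^\star$, and by Lemma~\ref{lem:halpern} each halving of its residual takes at most $\lceil4\kappa\rceil$ steps. Let $i\ge1$ be the first index with $2^i\ge\kappa$, so that $2^i\le2\kappa$.

In stage $i$ the centre is within $R_i/2$ of $z^\star$. Each run of a probe thus starts, and stays, within $\tfrac52R_i\le\varepsilon$ of $z^\star$. After $N=10\cdot2^i$ steps its distance from $z^\star$ is at most $5\kappa R_i/N\le R_i/2$, so it has returned and the test accepts.

Up to this stage the tests cost $O(\kappa J_i)=O(\kappa\log(\kappa d/\alpha))$ products. The main run costs $O\bigl(\kappa\log(2+2^{i+1}\rho(z^0)/R_i)\bigr)$, and $2^{i+1}/R_i=O(\kappa^2\sqrt d/(\alpha\varepsilon))$. \qed

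\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

In this appendix $|\cdot|$ is the Euclidean norm and $\Pi_\cV$ is the orthogonal projection onto a subspace $\cV$.

\subsection{A hidden kernel vector}

Let $G$ be an $M\times m$ matrix of independent standard Gaussians, and let $u$ be an independent uniform unit vector in $\R^m$. Under $\Prob_0$ put $A=G$, and under $\Prob_1$ put $A=G(I-uu^\top)$. An algorithm makes $k$ adaptive \emph{queries}. Each is a right query $v\mapsto Av$ or a left query $w\mapsto A^\top w$. The \emph{transcript} consists of the algorithm's random seed and the answers.

\begin{lemma}\label{lem:kernel}
Let $m$ exceed an absolute constant, let $m<M\le2m$, and let $k\le m^{1/16}$. If $E$ is a set of transcripts with $\Prob_0[E]\ge1/2$, then
\[
\Prob_1[E]\ge\tfrac14(m/M)^{k/2}.
\]
If moreover $(M/m)^k\le m^{1/32}$, then $\Prob_1[E]\ge2/5$.
\end{lemma}

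\begin{proof}
Put $\eta:=m^{-1/4}$ and $\Lambda:=m^{1/8}$. All implied constants are absolute.

\emph{Step 1: innovations.}
Let $\cV$ and $\cW$ be the spans of the right and left queries answered so far. We may assume that each query is a unit vector orthogonal to the earlier queries on its side. The only new information in an answer is its \emph{innovation}: $y=\Pi_{\cW^\perp}Av$ for a right query, and $y=\Pi_{\cV^\perp}A^\top w$ for a left query.

Adaptive linear measurements condition a Gaussian law on an affine subspace. Under $\Prob_0$, given the past, the unseen block $H:\cV^\perp\to\cW^\perp$ of $A$ is therefore standard Gaussian, and so is $y$. Under $\Prob_1$, put
\[
p:=\Pi_{\cW^\perp}A\Pi_\cV u,\qquad\omega:=|\Pi_{\cV^\perp}u|,\qquad e:=\Pi_{\cV^\perp}u/\omega .
\]
Given the past and $u$, the block $H$ is standard Gaussian conditioned on $He=-p/\omega$. The innovation then has the following law.
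\begin{enumerate}
\item[(R)] For a right query, with $\beta:=v^\top u$, it is Gaussian on $\cW^\perp$ with mean $-\beta p/\omega^2$ and covariance $(1-\beta^2/\omega^2)I$.
\item[(L)] For a left query, it is standard Gaussian on $\cV^\perp$ conditioned on $y^\top e=-w^\top p/\omega$. In particular, $y^\top u=-w^\top p$.
\end{enumerate}

\emph{Step 2: the record.}
Let $\cX\supseteq\cV$ be the span of the right queries posed so far and of the answers to left queries. Thus $\dim\cX\le k$. Before the $j$-th answer we record a number $\xi_j$, which the algorithm does not see.

Under $\Prob_1$, if the query is a right query $v\notin\cX$, let $\xi_j$ be $\sqrt m$ times the coordinate of $u$ along the unit vector in the direction $\Pi_{\cX^\perp}v$; then $v$ is added to $\cX$. In all other cases, and always under $\Prob_0$, let $\xi_j$ be an independent standard Gaussian. The \emph{record} is the transcript together with $\xi=(\xi_1,\dots,\xi_k)$.

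Under $\Prob_1$ two facts hold at every stage.
\begin{itemize}
\item The vector $\Pi_\cX u$, and hence $p$, is a linear function of the $\xi_j$ recorded so far, with coefficients determined by the transcript. At a left query the new coordinate is given by
\begin{equation}
(\Pi_{\cX^\perp}y)^\top u=-w^\top p-(\Pi_\cX y)^\top u .
\label{eq:newcoord}
\end{equation}
\item Given the record so far, $\Pi_{\cX^\perp}u$ is uniform on a sphere in $\cX^\perp$.
\end{itemize}
The second fact follows by induction. Disclosing one coordinate preserves it. The law (R) depends on $u$ only through the record. Under (L), the joint law of $(u,y)$ is invariant under rotations of $\cX^\perp$, so given $y$ the law of $u$ is invariant under those rotations that fix $y$.

\emph{Step 3: a quadratic form.}
Call a transcript \emph{good} if each innovation satisfies
\begin{align*}
\bigl||y|^2-M\bigr|&\le\eta m,&|\Pi_\cY y|&\le\eta\sqrt m&&\text{for a right query},\\
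\bigl||\Pi_{\cX^\perp}y|^2-m\bigr|&\le\eta m,&|\Pi_\cX y|&\le\eta\sqrt m&&\text{for a left query}.
\end{align*}
Here $\cY:=\Pi_{\cW^\perp}A\cV$, which contains $p$, and all subspaces are taken just before the answer. By the inequalities of Chebyshev and Markov, the transcript is good with $\Prob_0$-probability $1-O(k^2/\sqrt m)$.

Fix a good transcript. At each stage,
\[
\Phi:=|p|^2+m\,|\Pi_{\cX\cap\cV^\perp}u|^2+\sum_{i\text{ not yet recorded}}\xi_i^2
\]
is a quadratic form in $\xi$. Initially $\Phi=|\xi|^2$, and recording a number does not increase it.

The answer to a right query replaces $p$ by $p+\beta y$ and lowers the second term by $m\beta^2$. Since $|p|^2+m\beta^2\le\Phi$, the increase in $\Phi$ is
\[
(|y|^2-m)\beta^2+2\beta\,p^\top y\le(M/m-1)\,m\beta^2+2\eta\Phi .
\]
The answer to a left query lowers $|p|^2$ by $(w^\top p)^2$. By~\eqref{eq:newcoord} it raises the second term by at most $(|w^\top p|+\eta\sqrt\Phi)^2/(1-\eta)$. The increase in $\Phi$ is then at most $4\eta\Phi$.

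Define $b_j\in\R^k$ by $b_j^\top\xi=\sqrt m\,\beta$ for a right query, and put $b_j=0$ for a left query. Let
\[
Q_0:=I,\qquad Q_j:=(1+4\eta)\bigl(Q_{j-1}+(M/m-1)\,b_jb_j^\top\bigr),\qquad Q:=Q_k .
\]
By induction, $\Phi\le\xi^\top Q_j\xi$ after $j$ answers. Hence $b_jb_j^\top\preceq Q_{j-1}$, that is, $b_j^\top Q_{j-1}^{-1}b_j\le1$. The matrix determinant lemma now gives
\begin{equation}
Q\succeq I,\qquad\det Q\le(1+4\eta)^{k^2}(M/m)^k\le2(M/m)^k .
\label{eq:det}
\end{equation}

\emph{Step 4: densities.}
Consider a record with a good transcript and $\xi^\top Q\xi\le\Lambda$. At all stages $\Phi\le\Lambda$, so $m|\Pi_\cX u|^2\le(k+1)\Lambda$ and $\omega^2\ge1/2$. We claim that for each entry of the record, the conditional density under $\Prob_1$ relative to $\Prob_0$ is $\exp(O(\eta\Lambda))$.

Let $\phi$ be the standard Gaussian density. Let $\zeta$ be $\sqrt\nu$ times a coordinate of a uniform unit vector in dimension $\nu:=\dim\cX^\perp\ge m-k$. Its density is $(1+O(1/\nu))(2\pi)^{-1/2}(1-t^2/\nu)^{(\nu-3)/2}$. Consequently, if $\sigma=1+O(\eta)$ and $\mu=O(\eta\sqrt\Lambda)$, then
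\begin{equation}
\mu+\sigma\zeta\ \text{ has density }\ \phi(t)\exp(O(\eta\Lambda))\quad\text{for }t^2\le2\Lambda .
\label{eq:sphere}
\end{equation}
By Step 2, a disclosed coordinate $\xi_j$ has this form, with $\mu=0$ and $\sigma=\sqrt{m/\nu}\,|\Pi_{\cX^\perp}u|$. This proves the claim for the $\xi_j$.

For (R), put $\theta:=\beta^2/\omega^2\le2\Lambda/m$. The mean $\bar y$ lies in $\cY$ and satisfies $|\bar y|\le2\Lambda/\sqrt m$. With $M':=\dim\cW^\perp\ge M-k$, the logarithm of the density ratio is
\[
-\frac{M'}2\ln(1-\theta)-\frac{\theta|y|^2-2y^\top\bar y+|\bar y|^2}{2(1-\theta)}
=\frac\theta2(M'-|y|^2)+O\bigl(m\theta^2+|y^\top\bar y|+|\bar y|^2\bigr),
\]
which is $O(\eta\Lambda)$.

For (L), let $e$ have its conditional law given the record, and take $y$ to be an independent standard Gaussian on $\cV^\perp$. Then $y^\top e$ is standard Gaussian and independent of $e$. The law (L) is obtained by conditioning on $y^\top e=t$, where $t=-w^\top p/\omega$ and $t^2\le2\Lambda$. Let $h_y$ be the density of $y^\top e$ for fixed $y$. By Bayes' rule the density ratio is $h_y(t)/\phi(t)$; this holds at every $t$ by continuity. For fixed $y$, the variable $y^\top e$ is distributed as $\mu+\sigma\zeta$, with
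\[
\mu=(\Pi_\cX y)^\top e=O(\eta\sqrt\Lambda),\qquad
\sigma=|\Pi_{\cX^\perp}e|\,|\Pi_{\cX^\perp}y|/\sqrt\nu=1+O(\eta).
\]
The claim follows from~\eqref{eq:sphere}.

\emph{Step 5: conclusion.}
Since $k\eta\Lambda\le m^{-1/16}$, the density ratio of the whole record is $1-o(1)$ or more on the set considered in Step 4, uniformly as $m\to\infty$. Under $\Prob_0$ the vector $\xi$ is standard Gaussian and independent of the transcript. Writing $\Gamma(Q)$ for the Gaussian measure of $\{\xi:\xi^\top Q\xi\le\Lambda\}$, we obtain
\[
\Prob_1[E]\ge(1-o(1))\;\mathbb E_0\bigl[\mathbf 1_{E\cap\{\text{good}\}}\,\Gamma(Q)\bigr].
\]
The substitution $\xi=Q^{-1/2}\xi'$, together with $Q\succeq I$, gives $\Gamma(Q)\ge(\det Q)^{-1/2}(1-k/\Lambda)$. Markov's inequality gives $\Gamma(Q)\ge1-\operatorname{tr}(Q)/\Lambda\ge1-k\det(Q)/\Lambda$. The two assertions follow from these two bounds, from~\eqref{eq:det}, and from $\Prob_0[E\cap\{\text{good}\}]\ge\tfrac12-o(1)$.
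\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instances.}
Put $m:=\lfloor d/6\rfloor$, $M:=\lceil(1+200/\kappa)m\rceil$ and $\gamma:=6/\kappa$. Taking $\kappa_0\ge400$ large makes $m$ large and ensures $M\le2m$. Fix $b\in\R^m$ with $|b|=\gamma/2$. For an $M\times m$ matrix $A$, let $\bar A:=A/(10\sqrt m)$. Consider the linear programme with zero cost, free variables and constraints $Kx=q$, where
\[
K:=\begin{pmatrix}\gamma I&\bar A\\\bar A^\top&0\end{pmatrix},\qquad q:=\begin{pmatrix}0\\b\end{pmatrix}.
\]
This is the augmented system of \citet{bjorck1967}. Its primal-dual dimension is $2(M+m)\le d$, and one product with $K=K^\top$ is simulated by one right and one left query. The programme is infeasible if $Au=0$ for some $u$ with $b^\top u\ne0$, which holds almost surely under $\Prob_1$.

The extreme singular values of $G$ exceed $\sqrt M+\sqrt m+t$, or fall below $\sqrt M-\sqrt m-t$, each with probability at most $\mathrm e^{-t^2/2}$ \citep[Theorem~II.13]{davidson2001}. Hence, under either law, $\|\bar A\|_2\le0.3$ and $\|K\|_2\le0.4$ except with probability $\mathrm e^{-m/6}$. Moreover $\sqrt M-\sqrt m\ge80\sqrt m/\kappa$. Under $\Prob_0$, therefore, all singular values $\sigma_i$ of $\bar A$ are at least $\gamma$, except with probability $\exp(-200m/\kappa^2)=o(1)$.

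Suppose that both bounds hold. The eigenvalues of $K$ are $\gamma$ and $\gamma/2\pm\sqrt{\gamma^2/4+\sigma_i^2}$, and all have modulus at least $\gamma/2$. The saddle point $z^\star=(K^{-1}q,0)$ is thus unique and has norm at most one. By~\eqref{eq:inclusion}, $|r|\ge\tfrac\gamma2|z^+-z^\star|$, so
\[
\|z-z^\star\|\le\rho(z)+\|z^+-z^\star\|\le(1+3/\gamma)\rho(z)\le\kappa\rho(z).
\]
The programme therefore lies in $\mathcal L(\kappa,d)$ with $\Prob_0$-probability $1-o(1)$.

\paragraph{Part (i).}
Suppose that $2k+1<m$, and run the method under $\Prob_0$, with $\cV$ and $\cW$ as above. Each answer to a left query is Gaussian on an affine space of dimension at least $m-k>k$. Almost surely it lies outside the current subspace $\R b+A^\top\cW$. By induction, $b\notin A^\top\cW$ at the end. Fix such an $A$ for which the two bounds on the singular values hold, so that the method declares feasibility.

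Let $u_1\ne0$ be the component of $b$ orthogonal to $A^\top\cW$. Let $u_0$ be a unit vector orthogonal to $b$, $\cV$ and $A^\top\cW$. For small $t>0$ put
\[
u:=u_0+tu_1,\qquad A':=A-\frac{Au\,(\Pi_{\cV^\perp}u)^\top}{|\Pi_{\cV^\perp}u|^2}.
\]
The matrix $A'$ agrees with $A$ on $\cV$. Its transpose agrees with $A^\top$ on $\cW$, because $Au\perp\cW$. The method thus receives the same answers from $A'$. As $t\to0$ we have $A'\to A(I-u_0u_0^\top)$, so the bound $\|K\|_2\le1/2$ is preserved for small $t$.

But $A'u=0$ and $b^\top u=t|u_1|^2\ne0$, so the new programme is infeasible. This contradicts soundness. Hence $k\ge(m-1)/2\ge d/13$.

\paragraph{Part (ii).}
We may assume that $2k\le m^{1/16}$, since otherwise the bound holds. Let $E$ be the event that the method declares feasibility within $k$ products. Then $\Prob_0[E]\ge\tfrac23-o(1)\ge\tfrac12$, while soundness gives $\Prob_1[E]\le\alpha+\mathrm e^{-m/6}<2/5$.

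Apply Lemma~\ref{lem:kernel} with $2k$ queries. Its second assertion forces $(M/m)^{2k}>m^{1/32}$. Its first gives $\tfrac14(m/M)^k\le\alpha+\mathrm e^{-m/6}$. Since $(m/M)^k\ge2^{-k}\ge8\mathrm e^{-m/6}$, it follows that $(M/m)^k\ge1/(8\alpha)$. Multiplying the two bounds,
\[
3k\ln(M/m)\ge\ln\bigl(m^{1/32}/(8\alpha)\bigr).
\]
As $\ln(M/m)\le400/\kappa$ and $m$ is large, $k\ge c_0\kappa\log(d/\alpha)$. \qed

\subsection{Proof of Proposition~\ref{prop:radius}}

Let $\Psi_0$ be the projection onto the ball. For a unit vector $u$, let $\Psi_u$ be the projection onto the convex hull of the ball and $Du$. The two maps agree on the ball. By the variational inequality for projections, they also agree at every $z$ with $Du^\top z\le R|z|/2$.

For fixed $z\ne0$ and uniform $u$, this inequality fails with probability at most $\exp(-dR^2/(8D^2))$ \citep[Lemma~2.2]{ball1997}. The queries made on $\Psi_0$ are independent of $u$. The executions on $\Psi_0$ and $\Psi_u$ therefore differ with probability at most $k\exp(-dR^2/(8D^2))$. Since $Du$ is a fixed point of $\Psi_u$, this probability must be at least $1/3$, which gives the bound. \qed

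\end{document}
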